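# ASYMPTOTIC NORMALITY OF RECURSIVE KERNEL DENSITY ESTIMATORS WITH PREDICTABLE DATA-DRIVEN BANDWIDTHS IN A RIGHT CENSORED MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the recursive kernel estimators $f_n^\ell$, $0\le\ell\le1$, of a lifetime density from independent right-censored data, at a Lebesgue point where the density and the censoring survival function are positive. The bandwidths tend to zero, and each may be an arbitrary function of the earlier observations. When the accumulated variance diverges and either has a deterministic equivalent or varies regularly with positive index, we give a necessary and sufficient condition for asymptotic normality around the smoothed density. For $\ell=1/2$, this variance requirement holds for every rule. For each $\ell\ne1/2$ and a bias of second order, every probability law is the limit of the studentized estimator under some rule. For $\ell=1/2$, nontrivial censoring and a Lipschitz condition, we find the exact leading term of the largest normal approximation error over all rules lying between two power sequences. As an application, we obtain confidence intervals that adapt to unknown smoothness under a self-similarity condition.

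**Keywords.** Recursive kernel estimator, data-driven bandwidth, asymptotic normality, right censored data, martingale, confidence interval

**2020 Mathematics Subject Classification.** Primary 62G07, 62G20; Secondary 62N01, 60F05

## 1. INTRODUCTION

Kernel smoothing is a standard way to estimate a lifetime density without a parametric model. In medical and industrial studies, some lifetimes are known only to exceed a censoring time, and the kernel terms are then weighted by means of the Kaplan–Meier estimator. The limit theory of such estimators was developed in [21] and [7].

When observations arrive one at a time, it is natural to give each its own bandwidth. The recursive estimators of [28] and [27] do this, and Amiri [1] studied a family of such estimators indexed by $\ell\in[0,1]$. Recursive estimators of conditional densities under censoring are treated in [14] and [26]. Mezhoud, Leulmi and Leulmi [20] proved that the censored version $f_n^\ell(t)$ of Amiri's estimator is asymptotically normal when $f$ is twice differentiable at $t$ and

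$$nh_n^3\to\infty,\qquad nh_n^5\to0,\qquad \beta_{n,r}:=\frac1n\sum_{i=1}^n\Big(\frac{h_i}{h_n}\Big)^r\to\beta_r<\infty\quad(r\le3).\tag{1.1}$$

Their work is motivated by data-driven smoothing, but its proof treats $(h_n)$ as a fixed numerical sequence. Recent developments include normality of the whole family for conditional distributions [29] and anytime-valid hazard bands with a tuning rule fixed in advance [23].

For non-recursive estimators, normality with a random bandwidth is usually obtained by showing that this bandwidth is equivalent to a deterministic one. See [15], [13], and [22] for censored data. Without such an equivalence, one may split the sample as in [10] or enlarge the critical value as in [3].

In this paper, $h_i$ may depend in any way on the first $i-1$ observations. We work at a Lebesgue point where the density and the censoring survival function are positive, and prove three things.

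- If the bandwidths tend to zero and the accumulated variance satisfies a stability condition, a Lindeberg-type condition is necessary and sufficient for normality (Theorem 3.1). It follows that the theorem of [20] holds for random bandwidths that satisfy (1.1) almost surely. For $\ell=1/2$, the studentized estimator needs only $nh_n\to\infty$ and undersmoothing (Theorem 3.2).
- No other $\ell$ has this last property. Under the smoothness assumptions of [20], a rule obeying the first two conditions of (1.1) can produce any prescribed limit law (Theorem 3.4).
- For $\ell=1/2$, under a Lipschitz condition and with censoring possible before $t$, we compute the largest error of normal approximation over all rules between two power sequences $\underline h_n\le\bar h_n$. Its order is $\bar h_n^{1/2}+(n\underline h_n)^{-1/2}\log(n\underline h_n)$, and we give the constants (Theorem 3.5).

To our knowledge these results are new. Several ideas behind them come from elsewhere. Weights that stabilize conditional variances are used in [18] and, for adaptive experiments, in [11]. The counterexample adapts sampling to a foregone conclusion [2]. The possibility of a logarithmic loss in martingale normal approximation is due to Bolthausen [6].

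Section 2 describes the model and the estimator. Section 3 contains the assumptions, the results and the confidence intervals. Section 4 evaluates the constants in an example, and Section 5 contains the proofs.

## 2. ESTIMATION FRAME

Let $T$ be a positive lifetime with distribution function $F$ and density $f$. Let $C$ be a positive censoring time, independent of $T$, with continuous survival function $G$. We observe independent copies $(Y_i,\delta_i)$ of $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$. With $Y_{(i)}$ the order statistics and $\delta_{(i)}$ their indicators, the Kaplan–Meier estimator of $G$, stopped before the largest observation, is

$$G_n(y)=\prod_{i<n:\ Y_{(i)}\le y}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big).$$

Let $\mathcal F_i$ be generated by the first $i$ observations and by any auxiliary variables independent of the data. Write $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_i)$. A sequence is *predictable* if its $i$-th term is $\mathcal F_{i-1}$-measurable. A *rule* is a predictable sequence of positive bandwidths.

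Fix a point $t$. For a rule $(h_i)$ and predictable positive weights $(w_i)$, set

$$f_n(t)=\frac1{A_n}\sum_{i=1}^nw_iK\Big(\frac{t-Y_i}{h_i}\Big)\frac{\delta_i}{G_n(Y_i)},\qquad A_n=\sum_{i=1}^nw_ih_i,\qquad V_n=\sum_{i=1}^nw_i^2h_i.\tag{2.1}$$

The choice $w_i=h_i^{-\ell}$ gives the estimator $f_n^\ell$ of [20]. It is understood whenever a value of $\ell$ is mentioned.

The bias function and the smoothed density are

$$b(h)=\int K(v)f(t-hv)\,dv-f(t),\qquad \bar f_n(t)=f(t)+\frac1{A_n}\sum_{i=1}^nw_ih_ib(h_i).$$

Put $R_r=\int K^r$, $\sigma^2=R_2f(t)/G(t)$ and $\sigma_n^2=R_2f_n(t)/G_n(t)$. We study

$$Q_n=\frac{A_n(f_n(t)-\bar f_n(t))}{\sigma\sqrt{V_n}},\qquad \widehat Q_n=\frac{\sigma}{\sigma_n}Q_n,\qquad \Delta_n=\frac{A_n(f_n(t)-f(t))}{\sigma_n\sqrt{V_n}}.$$

A ratio with zero denominator is set to zero. For $f_n^\ell$ we have $A_n^2/V_n=nh_n\beta_{n,1-\ell}^2/\beta_{n,1-2\ell}$, so $\Delta_n$ is exactly the statistic of [20, Corollary 3.3].

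We also use the non-recursive estimator

$$\hat f_n(h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-Y_i}h\Big)\frac{\delta_i}{G_n(Y_i)}.$$

## 3. RESULTS

Each statement specifies which of the following assumptions it uses.

**(H.1):** $h_n\to0$ and $V_n\to\infty$ almost surely.

**(H.2):** Either (a) $V_n/U_n\to1$ in probability for a deterministic sequence $U_n$, or (b) $(V_n)$ is almost surely regularly varying with a positive, possibly random, index.

**(K):** $K$ is a bounded, compactly supported probability density.

**(F.1):** $f(t)>0$, $G(t)>0$, and $t$ is a Lebesgue point of $f$.

**(F.2):** $b(h)=O(h^s)$ as $h\to0$, for some $s>0$.

**(F.3):** $G(t)<1$, and $|f(y)-f(t)|+|G(y)-G(t)|=O(|y-t|)$ as $y\to t$.

For $\ell=1/2$ we have $V_n=n$, so (H.2) holds for every rule. Case (b) allows $V_n$ to contain a random slowly varying factor that never converges. Assumption (F.2) holds with $s=2$ when $f$ is twice differentiable at $t$ and $\int vK(v)\,dv=0$, as in [20].

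**Theorem 3.1.** *Assume (H.1), (H.2), (K) and (F.1). Then $Q_n$ converges in distribution to $\mathcal N(0,1)$ if and only if*

$$L_n:=\frac1{V_n}\sum_{i=1}^nw_i^2h_i\min\Big(1,\frac{w_i}{\sqrt{V_n}}\Big)\to0\quad\text{in probability}.\tag{3.1}$$

*In that case $f_n(t)\to f(t)$ in probability, and $\widehat Q_n$ also converges to $\mathcal N(0,1)$.*

For $\ell=1/2$, condition (3.1) says that $n^{-1}\#\{i\le n:nh_i\le M\}\to0$ in probability for every $M$.

**Theorem 3.2.** *Assume (K), (F.1) and (F.2). Let the rule satisfy $nh_n\to\infty$ and $nh_n^{2s+1}\to0$ almost surely. Then $\Delta_n$ converges in distribution to $\mathcal N(0,1)$ in each of the following cases:*

*(i) $\ell=1/2$;*

*(ii) $\ell\in[0,1]$, and $\beta_{n,1}$ converges almost surely to a finite, possibly random, limit;*

*(iii) $\ell\in[0,1]$, the bandwidths are deterministic, and $nh_n^{2\ell}\to\infty$.*

**Remark 3.3.**

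- If $s=2$ and (1.1) holds almost surely with constant limits, case (ii) gives
$$\sqrt{nh_n}\,(f_n^\ell(t)-f(t))\to\mathcal N\big(0,\sigma^2\beta_{1-2\ell}/\beta_{1-\ell}^2\big).$$
For deterministic bandwidths this is [20, Theorem 3.1] in the nondegenerate case $f(t)G(t)>0$.
- By case (iii), the third condition of (1.1) can be deleted from [20, Corollary 3.3].

For random rules and $\ell\ne1/2$, that condition cannot simply be deleted.

**Theorem 3.4.** *Assume (K). Let $\ell\in[0,1]\setminus\{1/2\}$ and $1/5<\gamma_2<\gamma_1<1/3$, and let $\mu$ be any probability law on $\mathbb R$. There is a rule with $h_n\in\{n^{-\gamma_1},n^{-\gamma_2}\}$ such that $\Delta_n$ converges in distribution to $\mu$ for every $(f,G)$ satisfying (F.1) and (F.2) with $s=2$. The rule uses two auxiliary random variables and does not depend on $f$ or $G$.*

We now measure how far a rule can move the law from normality when $\ell=1/2$. Let

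$$\underline h_i=c_1i^{-\gamma_1},\qquad\bar h_i=c_2i^{-\gamma_2},\qquad 0<c_1\le c_2,\quad 0<\gamma_2\le\gamma_1<1,$$

be two distinct sequences, so that $d:=1-\lim_n(\underline h_n/\bar h_n)^{1/2}>0$. Let $\mathcal H$ be the class of all rules with $\underline h_i\le h_i\le\bar h_i$ for every $i$. Define

$$\omega^2=\int_0^t\frac{-dG}{(1-F)G^2},\qquad\lambda=\omega\sqrt{\frac{f(t)G(t)}{R_2}},\qquad\kappa=\frac{R_3}{R_2^{3/2}\sqrt{f(t)G(t)}},$$

$$r_n=\frac d{\sqrt{2\pi}}\left\{\frac{2\lambda}{3-\gamma_2}\sqrt{\bar h_n}+\frac{\kappa}{3\sqrt e}\,\frac{\log(n\underline h_n)}{\sqrt{n\underline h_n}}\right\}.$$

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Theorem 3.5.** *Let $\ell=1/2$ and assume (K), (F.1) and (F.3). Uniformly in $x\in\mathbb R$,*

$$\begin{aligned}\sup_{\mathcal H}\mathbb P(\widehat Q_n\le x)&=\Phi(x)+r_n\varphi(x)+o(r_n),\\ \inf_{\mathcal H}\mathbb P(\widehat Q_n\le x)&=\Phi(x)-r_n\varphi(x)+o(r_n).\end{aligned}\tag{3.2}$$

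*Uniformly over the deterministic rules in $\mathcal H$, the error is $o(r_n)$. The same statements hold for $\Delta_n$ if, in addition, (F.2) holds with $s=2$ and $\gamma_2>1/4$.*

**Remark 3.6.**

- The first term of $r_n$ dominates when $\gamma_1+\gamma_2<1$. It arises because a rule can correlate the bandwidths with the Kaplan–Meier error.
- The second term dominates when $\gamma_1+\gamma_2\ge1$. It arises because the bandwidth controls the skewness of the next summand.
- The extrema in (3.2) are taken for each $n$, $x$ and model, so the extremal rules may depend on these.

### 3.1. Application to density confidence interval

Let $q=\Phi^{-1}(1-\alpha/2)$. In each case of Theorem 3.2, the interval

$$\Big[f_n^\ell(t)-q\sigma_n\frac{\sqrt{V_n}}{A_n},\ f_n^\ell(t)+q\sigma_n\frac{\sqrt{V_n}}{A_n}\Big]\tag{3.3}$$

covers $f(t)$ with probability tending to $1-\alpha$.

Case (i) admits selectors whose output is known only up to a random bounded factor. We give one based on Lepskii's comparison of bandwidths [16]. The effect of the logarithmic threshold is removed by extrapolation, in the spirit of [8].

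For $n\ge3$, let $g_n$ be the smallest $h\in\{2^{-j}:j\ge1\}\cap[(\log n)/n,\,1/\log n]$ such that

$$\sqrt{nh}\,|\hat f_n(2h)-\hat f_n(h)|>\log n,$$

and let $g_n=1$ if there is none. Fix any sequence $e_n\downarrow0$ with $e_n\ge1/\log n$. Put $h_1=h_2=h_3=1$ and

$$h_{n+1}=e_n\min(g_n^{p_n},n^{-1/5}),\qquad p_n=\frac{\log n}{\log(n/\log^2n)}.\tag{3.4}$$

**Corollary 3.7.** *Assume (K), (F.1) and (F.2) with an unknown $s\in(0,2]$. If $s<2$, assume also that $\liminf_j2^{js}|b(2^{-j})|>0$. With $\ell=1/2$ and the rule (3.4), $\Delta_n$ converges in distribution to $\mathcal N(0,1)$. The interval (3.3) has asymptotic coverage $1-\alpha$ and length $O_P(e_n^{-1/2}n^{-s/(2s+1)})$.*

The factor $e_n^{-1/2}$ may diverge arbitrarily slowly. The lower bound on the bias is a self-similarity condition of the kind used in [24] and [10]. Coverage is asserted for each fixed model. Adaptation with uniform coverage over whole smoothness classes is impossible [17].

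## 4. NUMERICAL EXAMPLE

The values below are computed from the formulas of Section 3; no simulation is reported.

Let $T$ and $C$ be exponential with rates $1$ and $1/3$, so that a quarter of the data are censored. Take $t=1$ and $K(u)=\frac34(1-u^2)1_{\{|u|\le1\}}$. Then $R_2=3/5$, $R_3=27/70$ and $\omega^2=(e^{4/3}-1)/4$, which gives $\lambda\approx0.554$ and $\kappa\approx1.616$.

TABLE 1. Asymptotic equivalent of $\sup_{\mathcal H}\sup_x|\mathbb P(\Delta_n\le x)-\Phi(x)|$ for $\ell=1/2$.

| $\underline h_n$ | $\bar h_n$ | Equivalent | Source of the error |
|---|---|---|---|
| $n^{-0.3}/4$ | $n^{-0.3}$ | $0.0327\,n^{-0.15}$ | Kaplan–Meier weights |
| $n^{-0.8}$ | $n^{-0.3}$ | $0.0104\,n^{-0.1}\log n$ | skewness |

In the same model, consider rules with values in $\{n^{-0.3},n^{-0.25}\}$. For $\ell=1/2$, the 95% interval (3.3) has the correct limiting coverage under all of them. For any other $\ell$, Theorem 3.4 with $\mu$ the point mass at $3$ gives such a rule whose coverage tends to zero.

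## 5. APPENDIX

From now on $C$ and $c$ denote positive constants that may change from line to line. In almost sure statements they may depend on the sample path. The variables $N,N'$ are standard normal and independent of each other and of everything else.

### 5.1. Decomposition

Put $\bar H=(1-F)G$. For every $\theta$ with $\bar H(\theta)>0$, the inequality of [5] gives

$$\mathbb P\Big(\sqrt n\sup_{y\le\theta}|G_n(y)-G(y)|>x\Big)\le Ce^{-cx^2},\qquad x>0.\tag{5.1}$$

By (F.1) we may fix such a $\theta>t$. Choose $h_*>0$ so that $K((t-y)/h)=0$ whenever $y>\theta$ and $h\le h_*$. Define

$$X_i=w_iK\Big(\frac{t-Y_i}{h_i}\Big)\frac{\delta_i}{G(Y_i)}1_{\{h_i\le h_*\}},\qquad\xi_i=\frac{X_i-\mathbb E_{i-1}X_i}\sigma,\qquad S_n=\sum_{i=1}^n\xi_i.$$

Then $0\le X_i\le Cw_i$. The uncensored observations have subdensity $fG$, so for $r=1,2,3$,

$$\mathbb E_{i-1}X_i^r=w_i^rh_i\,m_r(h_i),\qquad\lim_{h\to0}m_r(h)=R_rf(t)G(t)^{1-r},\tag{5.2}$$

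where $m_r$ is a bounded deterministic function. The limit follows from the Lebesgue point property, and under (F.3) the error in it is $O(h)$. Also $m_1(h)=f(t)+b(h)$ for $h\le h_*$.

We have $Q_n=I_1+I_2$ and $\sigma_n\Delta_n/\sigma=I_1+I_2+I_3$ when $\sigma_n>0$, where

$$I_1=\frac1{\sigma\sqrt{V_n}}\Big\{\sum_{i=1}^nX_i\Big(\frac{G(Y_i)}{G_n(Y_i)}-1\Big)+\mathcal E_n\Big\},\qquad I_2=\frac{S_n}{\sqrt{V_n}},\qquad I_3=\frac{\sum_{i\le n}w_ih_ib(h_i)}{\sigma\sqrt{V_n}}.$$

Here $\mathcal E_n$ is the contribution to $A_n(f_n(t)-\bar f_n(t))$ of the indices with $h_i>h_*$. If $h_n\to0$ almost surely, there are finitely many of them. By (5.1), $G_n(Y_i)\to G(Y_i)>0$ almost surely for each $i$, and so $\mathcal E_n=O(1)$ almost surely.

The Cauchy–Schwarz inequality gives

$$A_n^2\le V_n\sum_{i\le n}h_i.\tag{5.3}$$

Finally, Bernstein's inequality, (5.1) and the Borel–Cantelli lemma give, almost surely,

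$$\sqrt{nh}\,|\hat f_n(h)-f(t)-b(h)|=O(\sqrt{\log n}),\tag{5.4}$$

uniformly over any deterministic set of $O(\log n)$ bandwidths in $[(\log n)/n,\,2/\log n]$.

### 5.2. Proof of Theorem 3.1

*Tightness of $I_2$.* In case (a) of (H.2), $S_n$ equals $\sum_{i\le n}\xi_i1_{\{V_i\le2U_n\}}$ with probability tending to one. Since $V_i$ is predictable, this sum has second moment at most $CU_n$.

In case (b), let $\Omega_M$ be the event that

$$V_{2m}\le MV_m\quad\text{and}\quad V_m\le M(m/n)^{1/M}V_n\qquad\text{for all }1\le m\le n.$$

Potter's bounds [4] give $\mathbb P(\Omega_M)\to1$ as $M\to\infty$. For $m\le k\le2m$, on $\Omega_M$,

$$S_k-S_m=\sum_{m<i\le k}\xi_i1_{\{V_i\le MV_m\}}.$$

Given $\mathcal F_m$, the right side has second moment at most $CMV_m$. Cutting $S_n$ at the powers of two, we obtain

$$\mathbb E\big(|I_2|1_{\Omega_M}\big)\le C+CM\sum_{j\ge0:\,2^j\le n}(2^j/n)^{1/(2M)},$$

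which is bounded in $n$. So $I_2$ is tight in both cases.

*The term $I_1$.* By tightness and (5.2), $\sum_{i\le n}X_i\le CA_n+O_P(\sqrt{V_n})$. By (5.3), $A_n=o(\sqrt{nV_n})$ almost surely. Hence (5.1) gives $I_1=o_P(1)$.

*A normalization known in advance.* We claim that there are integers $k_n\le n$ and positive $\mathcal F_{k_n}$-measurable variables $U_n$ such that

$$V_{k_n}/V_n\to0,\qquad V_n/U_n\to1\qquad\text{in probability}.$$

In case (a), take $k_n=0$. In case (b), for each fixed $M$,

$$V_nV_{\lceil n/M^2\rceil}\big/V_{\lceil n/M\rceil}^2\to1\quad\text{almost surely}.$$

This convergence persists in probability along a deterministic sequence $M_n\to\infty$ that grows slowly enough. Take $k_n=\lceil n/M_n\rceil$ and $U_n=V_{k_n}^2/V_{\lceil n/M_n^2\rceil}$. Since the index is positive, $V_{k_n}/V_n\to0$, which proves the claim.

For $k_n<i\le n$, set

$$\zeta_i=\frac{X_i1_{\{V_i\le2U_n\}}}{\sigma\sqrt{U_n}},\qquad Z=\sum_{k_n<i\le n}(\zeta_i-\mathbb E_{i-1}\zeta_i).$$

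Tightness gives $S_{k_n}=o_P(\sqrt{V_n})$, so $Q_n=Z+o_P(1)$. By (5.2) and (H.1),

$$\sum\mathbb E_{i-1}\zeta_i^2\le C,\qquad\sum\mathbb E_{i-1}\zeta_i^2=1+o_P(1),\qquad\sum(\mathbb E_{i-1}\zeta_i)^2=o_P(1),\tag{5.5}$$

with a deterministic $C$.

*The Laplace transform.* Let $\chi(x)=1-x+x^2/2-e^{-x}$. On $[0,\infty)$, this function is increasing and lies between two positive multiples of $x^2\min(1,x)$. For $u>0$, put

$$\Lambda_n(u)=\sum\mathbb E_{i-1}\chi(u\zeta_i),\qquad\Gamma_n(u)=\sum\log\mathbb E_{i-1}e^{-u(\zeta_i-\mathbb E_{i-1}\zeta_i)}.$$

Because $\zeta_i\ge0$, both quantities lie in $[0,Cu^2]$. Also $0\le1-\mathbb E_{i-1}e^{-u\zeta_i}\le u\mathbb E_{i-1}\zeta_i$. Expanding the logarithm and using (5.5) gives

$$\Gamma_n(u)=u^2/2-\Lambda_n(u)+o_P(1).$$

Successive conditioning gives $\mathbb Ee^{-uZ-\Gamma_n(u)}=1$. Applied at $2u$, this shows that $e^{-uZ}$ is bounded in $L^2$. Consequently

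$$\mathbb Ee^{-uZ+\Lambda_n(u)}\to e^{u^2/2}.\tag{5.6}$$

Since $X_i\le Cw_i$, we have $\Lambda_n(u)\le C_uL_n+o_P(1)$. For a reverse bound, choose $c_0>0$ such that $\{K\ge c_0\}$ has positive measure. By (F.1), $\mathbb P(X_i\ge c_0w_i\mid\mathcal F_{i-1})\ge ch_i$ whenever $h_i$ is small enough. The remaining indices, and those up to $k_n$, contribute $o_P(1)$ to $L_n$. Hence $\Lambda_n(1)\ge cL_n-o_P(1)$.

Suppose (3.1) holds. Then (5.6) gives $\mathbb Ee^{-uZ}\to e^{u^2/2}$ for every $u>0$. The variables $Z$ are tight. By uniform integrability, every subsequential limit has this Laplace transform on $(0,\infty)$, and is therefore standard normal.

Conversely, suppose $Z$ converges to $\mathcal N(0,1)$. Then $\mathbb Ee^{-Z}\to e^{1/2}$, and (5.6) gives

$$\mathbb E\big[e^{-Z}(e^{\Lambda_n(1)}-1)\big]\to0.$$

The integrand is nonnegative and $Z$ is tight. Thus $\Lambda_n(1)\to0$ in probability, which implies (3.1).

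*Studentization.* For each $\epsilon\in(0,1)$,

$$\frac{A_n}{\sqrt{V_n}}\ge\frac1{\epsilon V_n}\sum_{i\le n}w_i^2h_i1_{\{w_i\le\epsilon\sqrt{V_n}\}}\ge\frac{1-L_n/\epsilon}\epsilon.\tag{5.7}$$

So (3.1) implies $A_n/\sqrt{V_n}\to\infty$ in probability. In particular $A_n\uparrow\infty$ almost surely, and $\bar f_n(t)\to f(t)$. It follows that $f_n(t)\to f(t)$ and $\sigma_n\to\sigma$ in probability. □

### 5.3. Proof of Theorem 3.2

All estimates in this proof are pathwise. Eventually $1/i\le h_i\le1$, so $h_i^{1-2\ell}\ge1/i$ and (H.1) holds. Since $V_n\uparrow\infty$, condition (3.1) follows once we show

$$w_n^2/V_n\to0.\tag{5.8}$$

This is clear for $\ell=0$. For $0<\ell\le1/2$, we have $w_n^2=o(n^{2\ell})$ and $V_n\ge cn^{2\ell}$. For $\ell>1/2$ and $nh_n^{2\ell}\to\infty$, we have $w_n^2=o(n)$ and $V_n\ge cn$. So (5.8) holds in cases (i) and (iii), where (H.2)(a) is trivial.

In case (ii), let $\beta=\lim\beta_{n,1}$. Infinitely often $h_n=\min_{i\le n}h_i$, so $\beta\ge1$. With $H_n=\sum_{i\le n}h_i$, we have $\log(H_n/H_{n-1})\sim1/(\beta n)$. Hence $H_n$ is regularly varying with index $1/\beta$. Therefore $h_n\sim H_n/(\beta n)$ is regularly varying with index $-\gamma$, where $\gamma=1-1/\beta\in[0,1)$. Karamata's theorem [4] gives

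$$V_n\sim nh_n^{1-2\ell}/a,\qquad a=1-\gamma(1-2\ell)>0.$$

This proves (H.2)(b), and also (5.8) because $nh_n\to\infty$.

It remains to show that $I_3\to0$. Put $p=(s+\ell)/(2s+1)$ and recall that $h_i=o(i^{-1/(2s+1)})$.

If $\ell\ge1/2$, then $V_n\ge cn^{2p}$ and $\sum_{i\le n}h_i^{1-\ell+s}=o(n^p)$.

If $\ell<1/2$, then $V_i\le Ci^{2p}$, so $h_i^{s+\ell}=o(V_i^{-1/2})$. Hence

$$\sum_{i\le n}h_i^{1-\ell+s}=\sum_{i\le n}(V_i-V_{i-1})\,o(V_i^{-1/2})=o(\sqrt{V_n}).$$

In both cases $I_3\to0$, and Theorem 3.1 completes the proof. □

### 5.4. Proof of Theorem 3.4

*An observable substitute for $I_2$.* Consider any rule with the two allowed values, and write $Z_j=S_j/\sqrt{V_j}$. The pathwise arguments of Section 5.3 give (5.8) and $I_3\to0$.

For $i\le j$, we have $X_i\le B:=Cj^{\gamma_1\ell}$. Therefore $\exp\{B^{-1}\sum_{i\le j}(X_i-2\mathbb E_{i-1}X_i)\}$ has expectation at most one. Since $A_j\ge j^{1-\gamma_1+\gamma_1\ell}$, the Borel–Cantelli lemma gives $\sum_{i\le j}X_i=O(A_j)$ almost surely. By (5.3), $A_j/\sqrt{V_j}\le Cj^{(1-\gamma_2)/2}$. With (5.1), this shows that $I_1\to0$ almost surely.

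Put $\check f_j=\hat f_j(j^{-1/5})$ and

$$\check\Delta_j=\frac{A_j(f_j^\ell(t)-\check f_j)}{\{V_jR_2\check f_j/G_j(t)\}^{1/2}}.$$

By (5.4), $\check f_j-f(t)=O(j^{-2/5}\sqrt{\log j})$, which is $o(\sqrt{V_j}/A_j)$ because $\gamma_2>1/5$. Using also (5.8) and $|\xi_j|\le Cw_j$, we obtain, almost surely,

$$\check\Delta_j=(1+o(1))Z_j+o(1),\qquad|\check\Delta_j-\check\Delta_{j-1}|=o(1)(1+|\check\Delta_{j-1}|).\tag{5.9}$$

*The rule.* Since $\ell\ne1/2$, the two possible values of $h_i^{1-2\ell}$ are $i^{a_0-1}$ and $i^{a_1-1}$ with $0<a_0<a_1$. Call the corresponding bandwidths *slow* and *fast*. Put $\eta=(a_1-a_0)/2<1/15$.

Let $\Xi$ have law $\mu$ and let $\Theta$ be uniform on $[0,1]$, independent of each other and of the data. For $k\ge1$, set

$$n_k=\lfloor e^{k^2+\Theta}\rfloor,\qquad l_k=\lfloor n_k^{1-\eta}\rfloor.$$

Use the fast bandwidth for $n_k<i\le\tau_k$ and the slow bandwidth at all other indices. Here $\tau_k$ is the first $j$ in the window $n_k+l_k/k<j\le n_k+l_k$ such that

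$$(\check\Delta_j-\Xi)(\check\Delta_{j-1}-\Xi)\le0.$$

If there is no such crossing, set $\tau_k=n_k+l_k$. This rule is predictable and does not involve $f$ or $G$.

*A crossing occurs with high probability.* Condition on $(\Xi,\Theta)$, and let $M_k=l_kn_k^{a_1-1}\sim n_k^{a_0+\eta}$. We have the deterministic bound

$$V_{n_k}\le Cn_k^{a_0}+C\sum_{j<k}M_j=o(M_k),$$

and so $S_{n_k}=o_P(\sqrt{M_k})$.

Let $Z_j^*$ be the process obtained by keeping the fast bandwidth from $n_k+1$ to $n_k+l_k$. Its new summands are independent and uniformly $o(\sqrt{M_k})$, because $1-\eta>\gamma_1$. By (5.2) and the invariance principle, $Z^*_{n_k+\lfloor ul_k\rfloor}$ converges weakly on each interval $[\epsilon,1]$ to $\mathcal B(u)/\sqrt u$, where $\mathcal B$ is a Brownian motion.

By the law of the iterated logarithm at zero, $\mathcal B(u)/\sqrt u$ is unbounded above and below on $(0,1]$. Letting $\epsilon\downarrow0$, we see that with probability tending to one, $Z^*$ exceeds $\Xi+1$ and falls below $\Xi-1$ within the window.

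If no crossing occurs, then $Z=Z^*$ throughout the window. In view of (5.9), the probability of no crossing tends to zero. At a crossing, $\Xi$ lies between $\check\Delta_{j-1}$ and $\check\Delta_j$, and (5.9) forces $Z_j-\Xi=o(1)$. Hence $Z_{\tau_k}\to\Xi$ in probability.

*The slow phase preserves this value.* For $n_k+l_k\le n\le n_{k+1}$, both $V_n-V_{\tau_k}$ and $\mathbb E(S_n-S_{\tau_k})^2$ are at most

$$Cn_{k+1}^{a_0}=n_k^{a_0}e^{O(k)}=o(M_k/k).$$

On the other hand, $V_{\tau_k}\ge cM_k/k$. So, for every $\epsilon>0$, the conditional probability that $|Z_n-\Xi|>\epsilon$ tends to zero as $k\to\infty$, uniformly over these $n$.

A given $n$ lies in some interval $(n_k,n_k+l_k)$ only if $k^2+\Theta\in[\log n-Cn^{-\eta},\log n]$ for some $k$. This event has probability $O(n^{-\eta})$. Dominated convergence now gives $Z_n\to\Xi$ in probability, without conditioning.

Thus $I_1+I_2+I_3\to\Xi$ in probability. By (5.7) and (5.8), $\sqrt{V_n}/A_n\to0$, so $\sigma_n\to\sigma$ in probability. Therefore $\Delta_n\to\Xi$ in probability. □

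### 5.5. Proof of Theorem 3.5

We begin with a bound obtained by Bolthausen's method.

**Lemma 5.1.** *Let $\xi_1,\dots,\xi_n$ be martingale differences with*

$$|\xi_k|\le\varepsilon\sqrt n,\qquad\mathbb E_{k-1}\xi_k^2\le B,\qquad|\mathbb E_{k-1}\xi_k^2-1|\le\rho(n/k)^\gamma,$$

*where $0\le\gamma<1$ and $n^{-1/2}\le\varepsilon\le1/2$. Put $Z_k=n^{-1/2}\sum_{i\le k}\xi_i$ and*

$$D=\max_{0\le k\le n}\sup_x\big|\mathbb P(Z_k+\sqrt{1-k/n}\,N\le x)-\Phi(x)\big|.$$

*There are constants $c,C$, depending only on $B$ and $\gamma$, such that $\rho\log(1/\varepsilon)\le c$ implies $D\le C(\varepsilon\log(1/\varepsilon)+\rho)$.*

*Proof.* For $\tau\ge\varepsilon$, put $\nu_k^2=1-k/n+\tau^2$ and $u_k(z)=\Phi((x-z)/\nu_k)$. Then

$$\mathbb Eu_m(Z_m)-u_0(0)=\sum_{k=1}^m\mathbb E\big[u_k(Z_{k-1}+\xi_k/\sqrt n)-u_k(Z_{k-1}+N/\sqrt n)\big].\tag{5.10}$$

Since $1-(k-1)/n\le\nu_k^2$, the definition of $D$ gives $\mathbb P(|Z_{k-1}-y|\le\nu_k)\le C(\nu_k+D)$ for every $y$. Summing over intervals of length $\nu_k$, we obtain, for $p=2,3,4$,

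$$\sup_y\mathbb E\sup_{|v|\le\nu_k}|u_k^{(p)}(Z_{k-1}+y+v)|\le C\nu_k^{-p}(\nu_k+D).\tag{5.11}$$

Apply Taylor's formula in (5.10), conditioning on $N$ to bound the Gaussian remainder. The $k$-th term is at most

$$\frac Cn\big\{\rho(n/k)^\gamma\nu_k^{-2}+\varepsilon\nu_k^{-3}\big\}(\nu_k+D)$$

in absolute value.

The smoothing inequality [6, Lemma 1] states that the Kolmogorov distance of a variable $X$ from $\Phi$ is at most twice that of $X+\tau N'$, plus $C\tau$. Summing the preceding bounds therefore gives

$$D\le C\{\tau+\rho+\varepsilon\log(1/\varepsilon)\}+CD\{\rho\log(1/\varepsilon)+\varepsilon/\tau\}.$$

Take $\tau$ to be a large multiple of $\varepsilon$ and absorb the last term. □

Now let $\ell=1/2$, and put

$$\varepsilon=(n\underline h_n)^{-1/2},\qquad\rho=\bar h_n,\qquad Z_k=S_k/\sqrt n.$$

All bounds below are uniform over $\mathcal H$ and $x$. Note that $\varepsilon=o(r_n)$, and that $n^{-1/4}=o(r_n)$ because either $\gamma_2<1/2$ or $\gamma_1\ge1/2$. Also $\sqrt n/\varepsilon\le A_n\le Cn\sqrt\rho$. By (5.2) and (F.3),

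$$|\xi_k|\le C\varepsilon\sqrt n,\qquad\mathbb E_{k-1}\xi_k^2=1+O(\bar h_k),\qquad\mathbb E_{k-1}\xi_k^3=\kappa h_k^{-1/2}+O(1).\tag{5.12}$$

**Step 1: reduction to two martingales.** Define

$$\psi_i(y)=\frac{(1-\delta_i)1_{\{Y_i\le y\}}}{\bar H(Y_i)}-\int_0^{\min(y,Y_i)}\frac{-dG}{G\bar H}.$$

The $\psi_i(t)$ are bounded and centered, with variance $\omega^2>0$. Put

$$W_k=\frac1{\omega\sqrt n}\sum_{i\le k}\psi_i(t),\qquad J_k=\frac{\lambda A_kW_k}n.$$

The representation of the Kaplan–Meier estimator in [19] implies that, with probability $1-O(1/n)$,

$$\sup_{y\le\theta}\Big|G_n(y)-G(y)+\frac{G(y)}n\sum_{i\le n}\psi_i(y)\Big|\le n^{-2/3}.$$

As a function of $y\le\theta$, $\sum_i\psi_i(y)$ is a counting process martingale with bounded jumps. By (F.3), its predictable variation on $[t-v,t+v]$ is at most $Cnv$ for small $v$. Bernstein's inequality for such martingales [25, Appendix B] and (5.1) then give, with probability $1-O(1/n)$,

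$$\frac{G(y)}{G_n(y)}-1=\frac{\omega W_n}{\sqrt n}+O(n^{-1/2-c})\qquad\text{for }|y-t|\le Cn^{-\gamma_2/2}.\tag{5.13}$$

This range contains every $Y_i$ with $i>\sqrt n$ and $X_i\ne0$.

Freedman's inequality [9] gives $\max_k(|Z_k|+|W_k|)\le C\sqrt{\log n}$ with probability $1-O(1/n)$. On this event, for all $k\le n$,

$$\sum_{i\le k}X_i=f(t)A_k+O\Big(\sum_{i\le n}\bar h_i^{3/2}+\sqrt{n\log n}\Big)=f(t)A_k+O(n^{1-c}\sqrt\rho).$$

In particular $\sum_{i\le\sqrt n}X_i=O(n^{1-c}\sqrt\rho)$.

Only a bounded number of initial indices enter $\mathcal E_n$. If $\delta_{(k)}=1$, the product formula gives $G_n(Y_{(k)})\ge(n-k+1)/n$. The rank of $Y_i$ is uniform, so $\mathbb P(\delta_i/G_n(Y_i)>v)\le1/v$. Hence $|\mathcal E_n|\le Cn^{1/4}$ with probability $1-O(n^{-1/4})$.

In $I_1$, use (5.1) for $i\le\sqrt n$ and (5.13) for the other indices. Since $\lambda=f(t)\omega/\sigma$, we obtain, with probability $1-O(n^{-1/4})$,

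$$Q_n=Z_n+J_n+O(n^{-c}\sqrt\rho+n^{-1/4}).$$

To handle $\sigma_n$, split the sum defining $\bar f_n(t)$ at $m=\lceil n^{1-\gamma_1/2}\rceil\le CA_n$. Since $|b(h_i)|\le Ch_i$,

$$|\bar f_n(t)-f(t)|\le C\bar h_m+\frac C{A_n}\sum_{i\le m}\bar h_i\le C\bar h_m\le Cn^{-c}\sqrt\rho.$$

On the same event, therefore, $\sigma_n/\sigma=1+O(\varepsilon|Q_n|+n^{-c}\sqrt\rho)$. Hence

$$|\widehat Q_n|\le C\sqrt{\log n},\qquad Z_n+J_n=\widehat Q_n+O(\varepsilon\widehat Q_n^2)+o(r_n).$$

The maps $x\mapsto x\pm C\varepsilon x^2$ are increasing on $|x|\le\log n$. There, a shift of $x$ by $O(\varepsilon x^2)+o(r_n)$ changes $\Phi(x)$ and $r_n\varphi(x)$ by $o(r_n)$. For $|x|>\log n$, the bound on $|\widehat Q_n|$ already gives the result. So it suffices to prove the theorem for $Z_n+J_n$.

For the same reason, we may discard any term bounded by a deterministic $o(r_n)$ outside an event of probability $o(r_n)$. This also covers the assertion about $\Delta_n$, because its extra assumptions give

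$$|I_3|\le Cn^{-1/2}\sum_{i\le n}\bar h_i^{5/2}=o(\sqrt\rho).$$

**Step 2: the case $\gamma_1+\gamma_2<1$.** Here $\varepsilon\le Cn^{-c}\sqrt\rho$. Put $n'=n-\lfloor n/\log^2n\rfloor$ and $\eta=1-n'/n$. Let $\varphi_a$ be the density of $\mathcal N(0,a)$.

We have $|J_n-J_{n'}|\le C\sqrt\rho\,(|W_n-W_{n'}|+\eta|W_n|)$. By Hoeffding's inequality, this is $O(\sqrt{\rho/\log n})$ with probability $1-O(1/n)$. So we may replace $J_n$ by $J_{n'}$.

Lemma 5.1, applied to the last $n-n'$ summands given $\mathcal F_{n'}$, yields

$$\mathbb P(Z_n+J_{n'}\le x)=\mathbb E\Phi\Big(\frac{x-Z_{n'}-J_{n'}}{\sqrt\eta}\Big)+O(\varepsilon\log^2n+\rho).$$

The same formula holds without $J_{n'}$, and its left side is then $\Phi(x)+o(\sqrt\rho)$ by the lemma. Since $\mathbb EJ_{n'}^2\le C\rho$, Taylor's formula gives

$$\mathbb P(Z_n+J_{n'}\le x)=\Phi(x)-\mathbb E\big[J_{n'}\varphi_\eta(x-Z_{n'})\big]+o(\sqrt\rho).\tag{5.14}$$

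To evaluate the expectation, let $g$ be locally Lipschitz with $|\nabla g(z,y)|\le L(1+|y|)$. Put $g_a(z,y)=\mathbb Eg(z+\sqrt aN,y+\sqrt aN')$. We claim that, for $0\le j\le k\le n$,

$$\big|\mathbb E_jg(Z_k,W_k)-g_{(k-j)/n}(Z_j,W_j)\big|\le CLn^{-c}(1+|W_j|).\tag{5.15}$$

Indeed, $|\mathbb E_{i-1}\xi_i\psi_i(t)|\le C\mathbb E_{i-1}X_i\le C\bar h_i^{1/2}$. So the conditional covariance matrix of $(\xi_i,\psi_i(t)/\omega)$ is the identity plus $O(\bar h_i^{1/2})$. Its conditional third absolute moment is $O(\varepsilon\sqrt n)$. For $\tau^2\le a\le2$, the derivatives of $g_a$ of order $p=2,3$ are bounded by $CL\tau^{1-p}(1+|y|)$.

Now telescope $g_{\tau^2+(k-i)/n}(Z_i,W_i)$ over $j\le i\le k$, as in (5.10), and use $\mathbb E_j|W_i|\le|W_j|+1$. The left side of (5.15) is at most

$$CL(1+|W_j|)\big(\tau+\sqrt\rho/\tau+\varepsilon/\tau^2\big).$$

Taking $\tau=n^{-c}$ with $c$ small proves the claim.

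Apply (5.15) with $k=n'$ and $g(z,y)=y\varphi_\eta(x-z)$, for which $L=O(\log^2n)$. Because $h_{j+1}$ is $\mathcal F_j$-measurable, the expectation in (5.14) equals

$$\frac\lambda n\sum_{j<n'}\mathbb E\big[h_{j+1}^{1/2}W_j\varphi_{1-j/n}(x-Z_j)\big]+o(\sqrt\rho).\tag{5.16}$$

Two more applications of (5.15), from time $0$ to time $j$, give for every rule

$$\mathbb E[W_j\varphi_{1-j/n}(x-Z_j)]=o(1),\qquad\mathbb E[|W_j|\varphi_{1-j/n}(x-Z_j)]=\sqrt{\frac{2j}{\pi n}}\,\varphi(x)+o(1).$$

The first relation shows that (5.16) is $o(\sqrt\rho)$ for deterministic rules. It also allows us to subtract from $h_{j+1}^{1/2}$ the midpoint of its range. By the second relation, the absolute value of (5.16) is then at most

$$\frac{\lambda\varphi(x)}n\sum_{j<n'}\big(\bar h_{j+1}^{1/2}-\underline h_{j+1}^{1/2}\big)\sqrt{\frac j{2\pi n}}+o(\sqrt\rho)=\frac{2d\lambda\varphi(x)}{(3-\gamma_2)\sqrt{2\pi}}\sqrt\rho+o(\sqrt\rho).$$

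This bound is attained with either sign by choosing $h_{j+1}$ at one endpoint or the other according to the sign of $W_j$. That choice is predictable, so (3.2) follows.

**Step 3: the case $\gamma_1+\gamma_2\ge1$.** Here $\sqrt\rho\le C\varepsilon$ and $r_n$ has order $\varepsilon\log n$. Take $\tau=\varepsilon(\log n)^{1/4}$. With probability $1-O(1/n)$, both $J_n$ and $\tau N$ are $O(\varepsilon(\log n)^{3/4})$. It therefore suffices to study

$$\mathbb P(Z_n+\tau N\le x)=\mathbb Eu_n(Z_n),$$

with $u_k$ and $\nu_k$ as in Lemma 5.1. That lemma gives $D\le C\varepsilon\log n$.

Expand (5.10) to fourth order, using (5.11) and (5.12). The second-order terms sum to $O(\rho)$. The fourth-order remainders sum to $O(\varepsilon^2/\tau+\varepsilon^2D/\tau^2)=o(r_n)$. The third-order terms with $k\le n/2$ contribute $O(\varepsilon)$, and the $O(1)$ in (5.12) contributes $O(n^{-1/2}\log n)$. Thus

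$$\mathbb Eu_n(Z_n)=\Phi(x)+\frac\kappa{6n^{3/2}}\sum_{n/2<k\le n}\mathbb E\big[h_k^{-1/2}u_k'''(Z_{k-1})\big]+o(r_n).\tag{5.17}$$

For $k>n/2$, apply Lemma 5.1 to the first $k-1$ summands. The law of $Z_{k-1}$ is within Kolmogorov distance $C\varepsilon\log n$ of $\mathcal N(0,(k-1)/n)$. Both $u_k'''$ and $|u_k'''|$ have total variation $O(\nu_k^{-3})$. Since $\int\varphi''=0$ and $\int|\varphi''|=4\varphi(1)$, integration by parts and a change of variable give

$$\begin{aligned}\mathbb Eu_k'''(Z_{k-1})&=O(\nu_k^{-1}+\nu_k^{-3}\varepsilon\log n),\\ \mathbb E|u_k'''(Z_{k-1})|&=4\varphi(1)\varphi(x)\nu_k^{-2}+O(\nu_k^{-1}+\nu_k^{-3}\varepsilon\log n).\end{aligned}$$

In (5.17), these error terms sum to $O(\varepsilon+\varepsilon^2\tau^{-1}\log n)=o(r_n)$. This proves the assertion for deterministic rules.

For a general rule, subtract from $h_k^{-1/2}$ the midpoint of its range. The middle term of (5.17) is then bounded in absolute value by

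$$\frac{\kappa\varphi(1)\varphi(x)}{3n^{3/2}}\sum_{n/2<k\le n}\frac{\underline h_k^{-1/2}-\bar h_k^{-1/2}}{\nu_k^2}+o(r_n)=\frac{d\kappa\varphi(1)\varphi(x)}3\,\varepsilon\log(\tau^{-2})+o(r_n).$$

Either sign is attained by choosing $h_k$ at an endpoint according to the sign of $u_k'''(Z_{k-1})$. Finally, $\varphi(1)=(2\pi e)^{-1/2}$ and $\log(\tau^{-2})\sim\log(n\underline h_n)$, which gives (3.2). □

### 5.6. Proof of Corollary 3.7

Put $x_n=(\log^2n/n)^{1/(2s+1)}$. By (5.4), almost surely and uniformly on the grid,

$$\sqrt{nh}\,|\hat f_n(2h)-\hat f_n(h)|=\sqrt{nh}\,|b(2h)-b(h)|+O(\sqrt{\log n}).$$

By (F.2), it follows that $g_n\ge cx_n$ eventually.

Suppose $s<2$. The two-sided bound on $b$ provides an integer $L$ such that $|b(2^Lh)-b(h)|\ge ch^s$ for all small dyadic $h$. One of the $L$ intermediate differences is then at least $ch^s/L$. Taking $h$ to be a dyadic number close to a large multiple of $x_n$ shows that $g_n\le Cx_n$ eventually.

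We have $p_n\to1$ and $x_n^{p_n}=n^{-1/(2s+1)}$. Hence, almost surely, $h_{n+1}$ eventually lies between two positive multiples of $e_nn^{-1/(2s+1)}$. For $s=2$, the upper bound comes from the minimum in (3.4).

Theorem 3.2(i) now applies. Moreover $A_n\ge cn\,e_n^{1/2}n^{-1/(4s+2)}$, so the length $2q\sigma_n\sqrt n/A_n$ has the stated order. □

## REFERENCES

1. Amiri, A. (2010). Rates of almost sure convergence of families of recursive kernel estimators. *Ann. Inst. Stat. Univ. Paris*, 54(3), 3–24.
2. Anscombe, F. J. (1954). Fixed-sample-size analysis of sequential observations. *Biometrics*, 10, 89–100.
3. Armstrong, T. B. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Rev. Econ. Stud.*, 85, 732–765.
4. Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.
5. Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, 35, 735–763.
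6. Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10, 672–688.
7. Diehl, S. and Stute, W. (1988). Kernel density and hazard function estimation in the presence of censoring. *J. Multivariate Anal.*, 25, 299–310.
8. Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.*, 75, 149–172.
9. Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.*, 3, 100–118.
10. Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.*, 38, 1122–1170.
11. Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci. USA*, 118(15).
12. Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press. (Under (H.2)(a), the sufficiency of (3.1) for the term $I_2$ also follows from the martingale central limit theorem of Chapter 3.)
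13. Imai, S. and Nishiyama, Y. (2022). Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth. arXiv:2210.01411.
14. Khardani, S. and Semmar, S. (2014). Nonparametric conditional density estimation for censored data based on a recursive kernel. *Electron. J. Statist.*, 8, 2541–2556.
15. Krieger, A. M. and Pickands, J. (1981). Weak convergence and efficient density estimation at a point. *Ann. Statist.*, 9, 1066–1078.
16. Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 454–466.
17. Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.*, 25, 2547–2554.
18. Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 44, 713–742.
19. Major, P. and Rejtő, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. *Ann. Statist.*, 16, 1113–1132.
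20. Mezhoud, K. A., Leulmi, S. and Leulmi, S. (2025). Asymptotic normality of adaptive recursive kernel estimator of the density in a right censored model.
21. Mielniczuk, J. (1986). Some asymptotic properties of kernel estimators of a density function in case of censored data. *Ann. Statist.*, 14, 766–773.
22. Müller, H.-G. and Wang, J.-L. (1990). Locally adaptive hazard smoothing. *Probab. Theory Related Fields*, 85, 523–538.
23. Musta, E. and Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.
24. Picard, D. and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.*, 28, 298–335.
25. Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.
26. Slaoui, Y. and Khardani, S. (2020). Adaptive recursive kernel conditional density estimators under censoring data. *ALEA Lat. Am. J. Probab. Math. Stat.*, 17, 389–417.
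27. Wegman, E. J. and Davies, H. I. (1979). Remarks on some recursive estimators of a probability density. *Ann. Statist.*, 7, 316–327.
28. Wolverton, C. and Wagner, T. J. (1969). Recursive estimates of probability densities. *IEEE Trans. Syst. Sci. Cybern.*, 5.
29. *Asymptotic distribution and variance reduction of recursive kernel conditional distribution and quantile estimators*. Preprint, arXiv:2612.45648.
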